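\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\title[Sampling Ising Models without Sparsification]{Sampling Zero-Field Ferromagnetic Ising Models without Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Feng, Guo, and Zhang: for every fixed $\beta>1$, the zero-field Ising model on a multigraph with $n$ vertices and $m$ edges can be sampled with total variation error $\eps$ in time $\widetilde O(m+n)+\widetilde O_\beta(n^2\log^2(1/\eps))$.
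Neither the algorithm nor its analysis uses cut sparsification.
After merging parallel edges, we run the random-cluster Glauber dynamics from the all-open configuration, each time updating a random edge at a random vertex.
A counting argument for two independent samples and a union bound show that $O_\beta\bigl(n(n+\log(1/\eps))\log(n/\eps)\bigr)$ updates suffice.
\end{abstract}

\maketitle

\section{Introduction}

The Ising model is a standard test case for sampling algorithms.
Given a multigraph $G=(V,E)$ with $n$ vertices and $m$ edges, write $M(\sigma)$ for the set of edges whose endpoints agree under $\sigma\in\{0,1\}^V$.
The zero-field Ising model with parameter $\beta$ has the \emph{Gibbs distribution}
\[
  \mu_{\beta,G}(\sigma)\propto\beta^{|M(\sigma)|}.
\]
We consider the ferromagnetic case $\beta>1$, and we measure the error of a sampler in total variation distance, denoted by $\TV$.

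Polynomial-time sampling for this model goes back to Jerrum and Sinclair \cite{JS93} and Randall and Wilson \cite{RW99}.
Guo and Jerrum \cite{GJ18} later proved that the Glauber dynamics of the associated random-cluster model mixes in polynomial time.
Near-linear time samplers are known under additional assumptions, such as a consistent external field bounded away from zero \cite{CZ23}, or tree uniqueness \cite{Mia26}.
For arbitrary graphs and every fixed $\beta>1$, Feng, Guo, and Zhang \cite[Theorem~1]{FGZ26} recently achieved the running time
\begin{equation}\label{eqn:FGZ}
  O(m\log^2n+n)+O_\beta\bigl(n^2\log^2n\,\log^2(n/\eps)\bigr).
\end{equation}
We give a simpler algorithm and a simpler proof, and the resulting bound is slightly better.\footnote{Arithmetic operations, uniform choices from a list, and biased coin tosses take unit time. Exact reals are not essential: one may run the algorithm with error $\eps/2$ and round every bias to $O_\beta(\log(n/\eps))$ bits. Logarithms are natural.}

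\begin{theorem}\label{thm:main}
Fix $\beta>1$. Given a multigraph $G$ with $n$ vertices and $m$ edges, and given $\eps\in(0,1/2)$, one can sample from a distribution within total variation distance $\eps$ of $\mu_{\beta,G}$ in time
\[
  O(m+n)+O_\beta\bigl(n\,(n+\log(1/\eps))\log^2n\,\log(n/\eps)\bigr).
\]
In particular, the running time is bounded by \eqref{eqn:FGZ}.
\end{theorem}

For $\eps\geq e^{-n}$, this removes a factor of $\log(n/\eps)$ from the second term of \eqref{eqn:FGZ}.

\subsection{Algorithm Overview}

Loops and isolated vertices play no role, and $k$ parallel edges act as one edge with parameter $\beta^k$.
So, until Section~\ref{sec:main}, we let $G=(V,E)$ be a \emph{simple} graph on $n\geq2$ vertices, with degrees $d_v\geq1$ and edge parameters $\beta_e\geq\beta>1$.
The target distribution becomes $\mu(\sigma)\propto\prod_{e\in M(\sigma)}\beta_e$.

We work with the random-cluster distribution \cite{FK72} on sets $A\subseteq E$ of \emph{open} edges,
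\[
  \pi(A)\propto2^{\kappa(A)}\prod_{e\in A}(\beta_e-1),
\]
where $\kappa(A)$ counts the components of $(V,A)$.

\begin{proposition}[Edwards--Sokal coupling \cite{ES88}]\label{prop:ES}
If $X\sim\pi$ and the components of $(V,X)$ receive independent uniform spins, then the resulting configuration has law $\mu$.
\end{proposition}

Indeed, $\sigma$ is produced with probability $\sum_{A\subseteq M(\sigma)}\pi(A)2^{-\kappa(A)}\propto\prod_{e\in M(\sigma)}\beta_e$.

Under $\pi$, given that all other edges are as in $A$, the edge $e=uv$ is closed with probability
\[
  q_e(A):=\begin{cases}
    1/\beta_e&\text{if $u$ and $v$ are joined by a path in $A\setminus\{e\}$,}\\
    2/(\beta_e+1)&\text{otherwise.}
  \end{cases}
\]
One step of the \emph{degree-weighted Glauber dynamics} from the state $A$ is as follows.
\begin{enumerate}
  \item Pick a uniformly random vertex, and then a uniformly random edge $e$ incident to it.
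  \item Make $e$ closed with probability $q_e(A)$, and open otherwise.
\end{enumerate}
Write $P$ for the transition matrix.
Our sampler runs this chain from the all-open state $E$ and then applies Proposition~\ref{prop:ES}.

\begin{theorem}[Convergence from the all-open state]\label{thm:convergence}
Let $G$ be a simple graph on $n$ vertices with no isolated vertex, and let $\beta_e\geq\beta>1$ for all $e\in E$.
For $\eps\in(0,1)$, put
\[
  \rho:=\frac{\beta-1}{\beta+1},\qquad L:=\frac{4}{\rho^2}\log\frac{4^{n+1}n^4}{\eps}.
\]
Then $\TV(P^t(E,\cdot),\pi)\leq\eps$ for every integer $t\geq4nL\log(4n^3/\eps)$.
\end{theorem}

The proof in \cite{FGZ26} has two parts.
One shows that the dynamics with a uniformly chosen edge mixes in $O(nm\log(m/\eps))$ steps.
This is too slow on dense graphs, so the other part reduces $m$ to $O_\beta(n\log(n/\eps))$, using Bencz\'ur--Karger strength estimation \cite{BK15} and Karger's cut counting \cite{Kar99}.

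We keep two ideas from their mixing argument.
The first is to follow the bias of a linear observable, comparing its covariance with an increasing function to their Dirichlet form.
The second is to bound the contribution of an edge to that covariance by flipping one cycle through it.
Flipping cycles edge by edge, and relating random clusters to even subgraphs, are older ideas \cite{JS93,GJ09,GJ18}.

Our main change is to take two independent samples $X,Y\sim\pi$, condition on the edges where they agree, and \emph{contract $X\cap Y$}.
This helps in two ways.
First, all edge parameters cancel, and the covariance bound becomes an unweighted count.
We need no weighted even-subgraph measure, lifting kernel, or splitting of the covariance.
Second, the bound charges each component of $X\cap Y$ once, where \cite{FGZ26} charges each vertex.
A vertex of high degree typically lies in a large component, so we can afford to update the edges between such vertices rarely.
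This is why sparsification becomes unnecessary.

Conditioning two samples on their agreements is known as \emph{folding}; see \cite{BG13}.
Up to a factor of two, our update rates are the minimum-degree edge weights that have been used to speed up random walks on graphs \cite{ACD15,DF18}.
Beyond textbook facts, the only result we import is a dynamic connectivity data structure, which implements the updates as in \cite{FGZ26}.

\section{Preliminaries for Markov chain analysis}

Throughout, $X$ and $Y$ are independent samples from $\pi$, and $\oplus$ denotes symmetric difference.
The words increasing and decreasing refer to set inclusion and are meant in the weak sense.
By its definition, $q_e$ is decreasing and satisfies
\begin{equation}\label{eqn:q}
  1/\beta_e\leq q_e(A)\leq\min\{2/\beta_e,\,1-\rho\}.
\end{equation}
The dynamics picks $e=uv$ with probability $1/(nc_e)$, where
\begin{equation}\label{eqn:c}
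  c_e:=\Bigl(\frac1{d_u}+\frac1{d_v}\Bigr)^{-1},\qquad \frac12\leq c_e\leq\min\{d_u,d_v\}.
\end{equation}
As a fixed mixture of heat-bath updates, $P$ is reversible with respect to $\pi$.

\subsection{The Dirichlet Form}

Our observable is $c(A):=\sum_{e\in A}c_e$.
For a set function $f$, write $\nabla_af(A):=f(A)-f(A\setminus\{a\})$.
The Dirichlet form of $f$ and $c$ is
\begin{equation}\label{eqn:Dirichlet}
  \mathcal E(f,c):=\sum_{A,A'\subseteq E}\pi(A)P(A,A')f(A)\bigl(c(A)-c(A')\bigr)
  =\frac1n\,\Ex\Bigl[\sum_{a\in X}q_a(X)\nabla_af(X)\Bigr].
\end{equation}
For the equality, use reversibility to pair each transition $A\to A\setminus\{a\}$, where $a\in A$, with its reverse.
This transition has probability $q_a(A)/(nc_a)$ and lowers $c$ by $c_a$, so $c_a$ cancels.

We will use the random variable
\[
  \Gamma_f:=\sum_{a\in X\setminus Y}\nabla_af(X).
\]
By \eqref{eqn:q}, $\Pr(a\notin Y)\leq2q_a(A)$ for every $A$.
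Hence, for increasing $f$, averaging over $Y$ gives
\begin{equation}\label{eqn:Gamma}
  \Ex[\Gamma_f]\leq2n\,\mathcal E(f,c).
\end{equation}

\subsection{Monotone Coupling}

Run the chains from all initial states together.
At each step they share the edge $e$ and a uniform number $r\in[0,1]$, and a chain in state $A$ makes $e$ closed exactly when $r<q_e(A)$.
Since $q_e$ is decreasing, this coupling preserves inclusion.

Let $X_t$ be the chain started from $E$, and let $X_t^*$ be the chain started from $\pi$.
We take both to be independent of $Y$.
Then $X_t^*\sim\pi$ and $X_t^*\subseteq X_t$ for all $t$.
The coupling also shows that $P^t(A,E)$ is increasing in $A$.
By reversibility, the density of $X_t$,
\[
  h_t(A):=\frac{P^t(E,A)}{\pi(A)}=\frac{P^t(A,E)}{\pi(E)},
\]
is therefore increasing.

\section{Convergence of the degree-weighted Glauber dynamics}

We state two lemmas, deduce Theorem~\ref{thm:convergence} from them, and then prove them in turn.

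\subsection{Convergence from the Monotone Coupling}

For a nonempty set $C\subseteq V$, let $d(C):=\max_{v\in C}d_v$, where degrees are always taken in $G$.
For $I\subseteq E$, define
\[
  N(I):=\sum_{C\text{ component of }(V,I)}d(C).
\]
Then $N\leq n^2$.
Also, $N$ is decreasing, because merging two components replaces two terms by their maximum.

\begin{lemma}[Covariance inequality]\label{lem:covariance}
For every increasing $f:2^E\to\mathbb R$,
\[
  \Cov(f(X),c(X))\leq2\,\Ex\bigl[N(X\cap Y)\,\Gamma_f\bigr].
\]
\end{lemma}

\begin{lemma}[Tail bound]\label{lem:tail}
For every $\ell>0$, we have $\Pr(N(X\cap Y)>\ell)\leq4^n\exp(-\rho^2\ell/4)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Let $\Delta_t:=\Ex[c(X_t)-c(X_t^*)]$.
Since $X_t^*\subseteq X_t$ and every $c_e$ is at least $1/2$,
\[
  \TV(P^t(E,\cdot),\pi)\leq\Pr(X_t\neq X_t^*)\leq2\Delta_t.
\]
The definitions of $h_t$ and $\mathcal E$ give
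\[
  \Delta_t=\Cov(h_t(X),c(X)),\qquad\Delta_t-\Delta_{t+1}=\mathcal E(h_t,c).
\]
Apply Lemma~\ref{lem:covariance} to $h_t$, and split according to whether $N(X\cap Y)\leq L$.
As $N\leq n^2$ and $0\leq\Gamma_{h_t}\leq|E|\,h_t(X)\leq n^2h_t(X)/2$, we get
\begin{align*}
  \Delta_t&\leq2L\,\Ex[\Gamma_{h_t}]+n^4\,\Ex\bigl[h_t(X)\mathbf 1\{N(X\cap Y)>L\}\bigr]\\
  &\leq4nL\,(\Delta_t-\Delta_{t+1})+n^4\Pr\bigl(N(X_t\cap Y)>L\bigr).
\end{align*}
The second line uses \eqref{eqn:Gamma} and the fact that $h_t$ is the density of $X_t$.
Now $N(X_t\cap Y)\leq N(X_t^*\cap Y)$, so Lemma~\ref{lem:tail} and the choice of $L$ bound the last term by $\eps/4$.
Rearranging,
\[
  \Delta_{t+1}-\frac\eps4\leq\Bigl(1-\frac1{4nL}\Bigr)\Bigl(\Delta_t-\frac\eps4\Bigr).
\]
Since $\Delta_0\leq c(E)\leq n^3$, it follows that $\Delta_t\leq\eps/4+n^3\exp(-t/(4nL))$.
This is at most $\eps/2$ when $t\geq4nL\log(4n^3/\eps)$.
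\end{proof}

\subsection{Proof of the Covariance Inequality}

For a set $S$ of edges of a multigraph $H$, let $\partial S$ be its set of odd-degree vertices, where a loop adds two to the degree.
Call $S$ \emph{even} if $\partial S=\emptyset$.
The map $\partial$ is linear over $\mathbb F_2$.
We use two textbook facts.
If $(V(H),R)$ has $k$ components, then $R$ has $2^{|R|-|V(H)|+k}$ even subsets.
Every even set is an edge-disjoint union of simple cycles, where loops and pairs of parallel edges count as cycles.

\begin{proof}[Proof of Lemma~\ref{lem:covariance}]
By independence, $\Cov(f(X),c(X))=\Ex[f(X)(c(X)-c(Y))]$.
We bound this expectation conditionally on $I:=X\cap Y$ and $F:=X\oplus Y$.
The remaining randomness is the set $R:=X\setminus Y\subseteq F$, as $X=I\cup R$ and $Y=I\cup(F\setminus R)$.

\smallskip\noindent\emph{The law of $R$.}
Let $H$ be the multigraph with edge set $F$ whose vertices are the components of $(V,I)$.
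From now on, $\partial$ and evenness refer to $H$.
Let $w(R)$ be the number of even sets $D\subseteq F$ such that $D\cap R$ is also even.
Choosing such a $D$ amounts to choosing an even subset of $R$ and an even subset of $F\setminus R$, so
\[
  w(R)=2^{|F|-2|V(H)|}\cdot2^{\kappa(X)+\kappa(Y)}.
\]
The product of the edge factors in $\pi(X)\pi(Y)$ depends only on $I$ and $F$.
Hence the conditional law of $R$ is proportional to $w(R)$.
Put $g(R):=f(I\cup R)$, and let $s_e(R)$ be $1$ if $e\in R$ and $-1$ otherwise.
Then $c(X)-c(Y)=\sum_{e\in F}c_es_e(R)$ and $\Gamma_f=\sum_{a\in F}\nabla_ag(R)$.
It is thus enough to prove
\begin{equation}\label{eqn:goal}
  \sum_{e\in F}c_e\sum_{R\subseteq F}w(R)s_e(R)g(R)\leq2N(I)\sum_{a\in F}\sum_{R\subseteq F}w(R)\nabla_ag(R).
\end{equation}

\smallskip\noindent\emph{Flipping a cycle.}
Fix an even set $D\subseteq F$, and for $B\subseteq V(H)$ let
\[
  \Omega^D_B:=\{R\subseteq F:\partial(D\cap R)=B\}.
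\]
Partition $F$ into \emph{blocks}: split $D$ into simple cycles, and make each edge of $F\setminus D$ a block by itself.
Orient the cycles cyclically and the other edges arbitrarily.
Write $e^-\in V(H)$ for the tail of $e$, and abbreviate $\{x\}\oplus\{y\}$ to $x\oplus y$.

Take $e\in F$, list its block $Q$ in cyclic order as $e=a_1,\ldots,a_k$, and let $A_i:=\{a_1,\ldots,a_{i-1}\}$.
Then
\[
  \partial(D\cap Q)=\emptyset,\qquad\partial(D\cap A_i)=a_i^-\oplus e^-\quad(1\leq i\leq k).
\]
This includes the case $e\notin D$, in which $k=1$.
Hence $R\mapsto R\oplus Q$ is an involution of $\Omega^D_\emptyset$ that reverses $s_e$, and $R\mapsto R\oplus A_i$ is a bijection from $\Omega^D_\emptyset$ to $\Omega^D_{a_i^-\oplus e^-}$.
Since $g$ is increasing, we have $\nabla_ag(R)\geq0$ and $g(R)-g(R\oplus\{a\})\leq\nabla_ag(R)$ for all $R$ and $a$.
Flipping $Q$ one edge at a time therefore gives
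\begin{align*}
  \sum_{R\in\Omega^D_\emptyset}s_e(R)g(R)
  &=\sum_{R\in\Omega^D_\emptyset:\,e\in R}\bigl(g(R)-g(R\oplus Q)\bigr)\\
  &\leq\sum_{R\in\Omega^D_\emptyset}\sum_{i=1}^k\nabla_{a_i}g(R\oplus A_i)
  =\sum_{a\in Q}\ \sum_{R\in\Omega^D_{a^-\oplus e^-}}\nabla_ag(R).
\end{align*}
Multiply by $c_e$, use $c_e\leq d(e^-)$ from \eqref{eqn:c} on the right, and sum over $e\in F$.
For a fixed $a$, the edges $e$ in its block have distinct tails $y=e^-$, and $x=a^-$ is an endpoint of $a$ in $H$, which we write as $x\in a$.
All terms on the right are nonnegative, so
\begin{equation}\label{eqn:fixedD}
  \sum_{e\in F}c_e\sum_{R\in\Omega^D_\emptyset}s_e(R)g(R)
  \leq\sum_{a\in F}\ \sum_{x\in a}\ \sum_{y\in V(H)}d(y)\sum_{R\in\Omega^D_{x\oplus y}}\nabla_ag(R).
\end{equation}

\smallskip\noindent\emph{Summing over $D$.}
For a fixed $R$, the map $D\mapsto\partial(D\cap R)$ is linear on the space of even subsets of $F$, and its kernel has size $w(R)$.
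Every fibre is empty or a coset of the kernel.
So, for each $B$, at most $w(R)$ even sets $D$ satisfy $R\in\Omega^D_B$, and exactly $w(R)$ do when $B=\emptyset$.
Now sum \eqref{eqn:fixedD} over all even $D$.
As $a$ has at most two endpoints and $\sum_{y\in V(H)}d(y)=N(I)$, we obtain \eqref{eqn:goal}.
\end{proof}

\subsection{Proof of the Tail Bound}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $I:=X\cap Y$, and for $U\subseteq V$ let $E_U$ be the set of edges of $G$ that meet $U$.
Suppose that $N(I)>\ell$, and form $U$ by taking a vertex of degree $d(C)$ from each component $C$ of $(V,I)$.
Then $|E_U|\geq N(I)/2>\ell/2$.
Since $G$ is simple, the vertex taken from $C$ meets fewer than $|C|$ edges of $I$, so $|I\cap E_U|<n$.

Now fix any $U$ with $|E_U|>\ell/2$, and reveal the edges of $E_U$ one at a time in both samples.
By \eqref{eqn:q} and independence, each lies in $I$ with conditional probability at least $\rho^2$.
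Markov's inequality gives
\[
  \Pr(|I\cap E_U|<n)\leq2^n\,\Ex\bigl[2^{-|I\cap E_U|}\bigr]\leq2^n(1-\rho^2/2)^{\ell/2}\leq2^n\exp(-\rho^2\ell/4).
\]
A union bound over the at most $2^n$ sets $U$ finishes the proof.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

We use the deterministic data structure of Holm, de Lichtenberg, and Thorup \cite{HLT01}.
Starting from the edgeless graph on $n$ vertices, it supports edge insertions, edge deletions, and queries of whether two vertices are connected, each in $O(\log^2n)$ amortized time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Delete the loops of the input, and replace each class of $k$ parallel edges by one edge $e$ with $\beta_e:=\beta^k$.
This preserves the Gibbs distribution and takes $O(m+n^2)$ time with an $n\times n$ table.
Give the isolated vertices independent uniform spins and remove them, which can only decrease $n$.
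If no vertex is left, we are done.
Otherwise Theorem~\ref{thm:convergence} applies to the remaining graph.

Insert its at most $n^2$ edges into the data structure, and run the degree-weighted dynamics from the all-open state for
\[
  T:=\bigl\lceil4nL\log(4n^3/\eps)\bigr\rceil=O_\beta\bigl(n(n+\log(1/\eps))\log(n/\eps)\bigr)
\]
steps.
A step picks $e$ from the adjacency arrays in constant time, deletes $e$ if it is open, finds $q_e$ with one connectivity query, and inserts $e$ with probability $1-q_e$.
At the end, find the open components in $O(n^2)$ time and give them independent uniform spins.

This last operation does not increase total variation distance.
By Theorem~\ref{thm:convergence} and Proposition~\ref{prop:ES}, the output is within $\eps$ of the Gibbs distribution.
The total time is $O(m+(n^2+T)\log^2n)$, as claimed.
Finally, $n+\log(1/\eps)=O(n\log(n/\eps))$, which gives \eqref{eqn:FGZ}.
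\end{proof}

\section{Concluding remarks}

The proof of Lemma~\ref{lem:covariance} does not need $G$ to be simple, and it works for any nonnegative numbers $c_e$ and $d_v$ with $c_{uv}\leq\min\{d_u,d_v\}$.
Taking all of them equal to $1$ gives
\[
  \Cov(f(X),|X|)\leq2\,\Ex[\kappa(X\cap Y)\,\Gamma_f]\leq4n\,\Ex\Bigl[\sum_{a\in X}q_a(X)\nabla_af(X)\Bigr]
\]
for increasing $f$.
This recovers the monotone edge-count Poincar\'e inequality of \cite[Lemma~14]{FGZ26}, with $4n$ in place of $2n$.
We do not recover their sparsification theorem, whose technique has a separate application to network reliability.

The exponent of $n$ in Theorem~\ref{thm:convergence} cannot be lowered.
On the complete graph with all $\beta_e=\beta$, a typical sample from $\pi$ has $\Omega_\beta(n^2)$ closed edges by \eqref{eqn:q}, and a step closes at most one.
This example says nothing about sparse graphs, and our argument does not decide whether a subquadratic sampler exists there for every $\beta>1$.

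\end{document}
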